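# XHash: Compressing Very Long MinHash Sketches, with a Cell-Probe Lower Bound for Load-Balanced Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Minwise Hashing (MinHash) turns a set into $k$ aligned values whose collision rate estimates Jaccard similarity. For a set of $n\ll k$ elements, accuracy depends on how evenly the elements share these values. Densification, Amortization Hashing and consistent hashing all seek an even load from a small table with cheap lookups. We ask how far *any* data structure can go.

Suppose that an unbiased sketch, for sets of up to $n$ out of $N$ elements, is as accurate as $K$ independent MinHashes. Suppose also that each value can be looked up with $t$ probes into $M$ cells of $w$ bits. We prove

$$t\,\log\Big(2+\frac{Mw}{n}\Big)=\Omega\Big(\min\Big\{\log\frac{\min(K,N)}{nw},\ \frac nw\Big\}\Big).$$

The memory contents are arbitrary, probes are adaptive, and lookups may err with a small constant probability.

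In the other direction we propose *XHash*, which stores sums in characteristic two instead of minima. Assume fully random hash functions, fix $0<\delta<1$ and $1<\gamma<2^\delta$, and let $M$ be a sufficiently large power of $n$. Then XHash reaches $K\ge M^\gamma$ with $n^\delta$ probes. So no trade-off $K\le M(tw)^{O(1)}$ holds in general, even for sublinear lookups. The two bounds do not match, and XHash helps only for very long sketches.

## 1 Introduction

### 1.1 Background

MinHash (Broder, 1997) supports similarity estimation, linear learning and near neighbour search. Each coordinate samples one element of the input set. The **load** of an element is the fraction of coordinates that sample it, and the variance of the estimator measures how uneven the loads are.

The authors of Amortization Hashing (AHash; Anonymous) argue that repairing a sketch afterwards cannot undo an uneven load. They aim to balance the load at no extra cost. This paper studies what balance must cost.

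### 1.2 Prior Art and Their Limitations

**Scanning is accurate but slow.** Classical MinHash and rendezvous hashing (Thaler & Ravishankar, 1998) inspect all $n$ elements for each coordinate.

**Densification pays for accuracy with probes.** One Permutation Hashing (OPH; Li et al., 2012) writes each element to one bin. Densification fills the empty bins from the others (Shrivastava & Li, 2014). The rule of Shrivastava (2017) reads about $k/n$ bins for each empty one, and it is proved optimal only among rules that reassign bins independently. AHash keeps two values per bin and shares them between paired bins, but it still needs densification when $n\ll k$.

**Precomputation pays for accuracy with memory.** Several algorithms generate all $k$ values quickly (Dahlgaard et al., 2017; Ertl, 2017; Mai et al., 2019; Jia et al., 2021). They then hold $k$ values.

**Consistent hashing faces the same choice.** For peak-to-average load $1+\varepsilon$, the ring of Karger et al. (1997) uses $O(n\log n/\varepsilon^2)$ memory. Multi-probe hashing uses $O(n)$ memory and $O(1/\varepsilon)$ probes (Appleton & O'Reilly, 2015). Its authors list linear memory, constant lookup time and near-perfect balance among the properties of an ideal scheme. Stateful schemes (Coluzzi et al., 2023) let answers depend on the update history, so they are not sketches of a set.

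We are not aware of a published lower bound for these trade-offs that allows arbitrary memory contents.

### 1.3 Our Solution: A General Lower Bound and XHash

Our lower bound has to cover hash functions chosen by the designer, so the hardness must come from accuracy alone. Unbiasedness forces each coordinate to test whether the set avoids some region of the universe. Small variance forces these regions to overlap very little. If lookups were short, a small sample of the memory would answer enough tests to reveal a large region that the set mostly avoids. A sample that small cannot do this for a random set.

XHash shows that the linear exchange between memory and probes in the schemes above is not a general law. Each element is a candidate on a random affine subspace of the coordinates. Sums over the candidates are then polynomials of degree about $\log n$ in the bits of the coordinate index. Such polynomials can be read from a few tables, each much shorter than the sketch.

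Several tools are borrowed:

- Cell sampling is due to Siegel (2004), Panigrahy et al. (2010) and Larsen (2012).
- Theorem 3 adapts a converse of Broder & Mitzenmacher (2001) to arbitrary symbols.
- The sum of squares in Theorem 4 is in the spirit of Welch (1974).
- Levels with sparse recovery come from $\ell_0$-sampling (Jowhari et al., 2011), and power sums come from BCH sketches (Dodis et al., 2008).
- Splitting a polynomial among partial views of its input appears in Babai et al. (2003) and Beimel et al. (2000).

### 1.4 Key Contributions

1) We prove the lower bound in the abstract for every unbiased sketch whose coordinates are looked up one at a time. With $M=n\,\mathrm{polylog}\,n$, $w=\mathrm{polylog}\,n$ and $K,N\ge n^{1+\Omega(1)}$, it gives $t=\Omega(\log n/\log\log n)$. (Theorem 5)

2) We propose XHash, which has exactly the variance of $k$ independent MinHashes. When $k$ is a large enough power of $n$, it supports sublinear lookups from memory $k^{1/2+\epsilon}$, for any fixed $\epsilon>0$. (Section 3, Theorems 1 and 2)

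3) We derive limits for bin-by-bin densification and for approximately balanced stateless consistent hashing. (Section 4, Theorem 6)

## 2 Preliminaries

### 2.1 Formal Definitions of Sketches and Representations

The universe $\mathscr U$ has $N$ elements. Input sets are non-empty and have at most $n$ elements, where $3\le n\le N$. Logarithms have base 2.

A **sketch** consists of a random seed $\omega$ and $k$ functions $h_z$ determined by it. Each $h_z$ maps sets to symbols of an arbitrary alphabet. We write $\mathbb E_z$ for the average over coordinates and $\mathbb E_x$ for the average over $\mathscr U$.

An **$(M,w,t)$-representation** stores each set $A$ in $M\le 2^w$ cells of $w$ bits. The contents may be any function of $A$ and $\omega$. Given $z$ and $\omega$, a lookup adaptively reads at most $t$ cells, where $t\ge1$, and returns a symbol. Computation and access to the seed are free. This is the cell-probe model with fully random hash functions.

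The representation has **error** $\eta$ if, for every $A$, the answer differs from $h_z(A)$ with probability at most $\eta$ over $\omega$ and uniform $z$. An exact lookup with $t$ expected probes fits this definition after truncation at $t/\eta$ probes.

### 2.2 Use Sketches for Computing Similarities

The Jaccard similarity and its estimator are

$$J(A,B)=\frac{|A\cap B|}{|A\cup B|},\qquad \hat J(A,B)=\mathbb E_z\,1\{h_z(A)=h_z(B)\}.\tag{1}$$

A sketch is **$K$-accurate** if, whenever $|A\cup B|\le n$,

$$\mathbb E\,\hat J=J,\tag{2}$$

$$\operatorname{Var}\hat J\le J(1-J)/K.\tag{3}$$

Independent MinHashes satisfy (3) with equality for $K=k$.

### 2.3 Use Sketches for Consistent Hashing

View coordinates as keys and elements as servers. A **stateless consistent hash** is a sketch with $h_z(A)\in A$ such that

$$h_z(A)\in B\subseteq A\ \Longrightarrow\ h_z(B)=h_z(A).\tag{4}$$

Thus removing servers moves only their own keys. The load of $x$ is $L_x(A)=\mathbb E_z1\{h_z(A)=x\}$. The hash is **$\varepsilon$-balanced** if $\mathbb E\max_xL_x(A)\le(1+\varepsilon)/|A|$ for every input set $A$.

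## 3 Algorithm

### 3.1 XHash

Let $\ell=\lceil\log n\rceil$ and choose integers $\ell\le j\le d$. The coordinates are the $k=2^d$ vectors $z\in\mathbb F_2^d$. Identify $\mathscr U$ with a set of non-zero elements of the field $\mathbb F_{2^w}$.

The seed holds independent uniformly random objects:

- an affine function $\psi_{x,i}:\mathbb F_2^d\to\mathbb F_2$ for each element $x$ and each $1\le i\le\ell$;
- an ordering $\pi_z$ of $\mathscr U$ for each coordinate $z$.

Put $\Psi_{x,i}=\psi_{x,1}\cdots\psi_{x,i}$ and $\Psi_{x,0}=1$. The **level** of $x$ at $z$ is the largest $i$ with $\Psi_{x,i}(z)=1$. The **candidates** of $A$ at $z$ are its elements of maximum level. We define $h_z(A)$ as the first candidate under $\pi_z$.

Fix **views** $I_1,\dots,I_T\subseteq\{1,\dots,d\}$ of size $j$ such that every $\ell$-subset lies in some view. Assign each multilinear monomial of degree at most $\ell$ to the first view containing its variables. This splits the multilinear form of $\Psi_{x,i}$ as

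$$\Psi_{x,i}(z)=\sum_{v=1}^T\Psi^{(v)}_{x,i}(z|_{I_v}).\tag{5}$$

XHash keeps a table $H$ of field elements, initially zero. It has two steps: *Insertion* and *Lookup*.

---

**Algorithm 1: Insertion**

**Input:** table $H$, a new element $x$

1. **for** each view $v$, each $y\in\mathbb F_2^{I_v}$, each $0\le i\le\ell$ and each $1\le p\le8d$ **do**
2. $\quad H[v,y,i,p]\leftarrow H[v,y,i,p]+x^p\,\Psi^{(v)}_{x,i}(y)$

---

**Algorithm 2: Lookup**

**Input:** table $H$, a coordinate $z$

1. $P_{i,p}\leftarrow\sum_vH[v,z|_{I_v},i,p]$ for all $i,p$
2. Find the largest $i$ for which some $P_{i,p}\ne0$
3. Find a set $C$ with $|C|\le4d$ and $\sum_{x\in C}x^p=P_{i,p}$ for all $p$
4. Return the first element of $C$ under $\pi_z$, or fail if $i$ or $C$ does not exist

---

One cell may mix contributions from the whole set. The elements below level $i$ cancel only when the lookup adds its $T$ cells.

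### 3.2 Time and Memory Overhead

Let $Q=\binom d\ell/\binom j\ell$. Theorem 2 gives $M=O(d^3Q2^j)$ and $t=O(d^3Q)$. Step 3 of Lookup is BCH decoding, which takes time polynomial in $d$ and $w$. Deleting an element is the same operation as inserting it. Both are expensive, since they may touch every cell.

## 4 Trade-offs and Applications

All statements here follow from Appendix A. We report no experiments.

### 4.1 Accuracy and Speed

For $d\sim a\log n$ and $j\sim b\log n$, Stirling's formula gives $Q=n^{\Phi(a)-\Phi(b)+o(1)}$, where $\Phi(a)=a\log a-(a-1)\log(a-1)$.

Table 1: Guarantees of XHash for large $n$. Cost exponents are rounded up.

| Accuracy $K=k$ | $b$ | Memory $M$ | Probes $t$ |
|---|---|---|---|
| $n^{6}$ | 5 | $n^{5.30}$ | $n^{0.30}$ |
| $n^{10}$ | 8 | $n^{8.35}$ | $n^{0.35}$ |
| $n^{20}$ | 15 | $n^{15.43}$ | $n^{0.43}$ |
| $n^{100}$ | 60 | $n^{60.75}$ | $n^{0.75}$ |

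In the third row $K>Mt^{10}$, and in the fourth $K>Mt^{50}$.

### 4.2 Densification

Let $N\ge n^2$, and let cells and addresses have $O(\log n)$ bits. Suppose that insertion writes $O(1)$ cells per element, as in OPH and AHash. The written cells fit into a dictionary of $O(n)$ cells with constant access cost (Fredman et al., 1984).

Now take any unbiased rule that fills each bin separately by reading $O(1)$ cells in expectation. Theorem 5 gives $K\le n\,\mathrm{polylog}\,n$, however many bins are produced. No pairing of bins or choice of stored values avoids this. The statement does not cover batch algorithms that share work among bins.

### 4.3 Consistent Hashing

Let $N\ge n^{1+\Omega(1)}$, $M=n\,\mathrm{polylog}\,n$ and $w=\mathrm{polylog}\,n$. By Theorem 6, a stateless consistent hash with constant lookup cost has $\varepsilon\ge1/\mathrm{polylog}\,n$. Reaching $\varepsilon=n^{-\Omega(1)}$ requires $\Omega(\log n/\log\log n)$ probes.

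## 5 Conclusion

For unbiased sketches over a large universe, polynomially small imbalance cannot be combined with near-linear memory and constant-time lookups. For very long sketches, however, cancellation saves more memory than any fixed power of the lookup cost.

We have not determined the exact trade-off. In particular, we do not know whether near-linear memory and polylogarithmic lookups can give $K=n^{1+\Omega(1)}$. A negative answer would face the known barrier to super-logarithmic lower bounds for static data structures (Dvir et al., 2019).

## References

- Anonymous. AHash: A load-balanced one permutation hash. Manuscript.
- B. Appleton and M. O'Reilly. Multi-probe consistent hashing. arXiv:1505.00062, 2015.
- L. Babai, A. Gál, P. Kimmel and S. Lokam. Communication complexity of simultaneous messages. *SIAM J. Comput.*, 2003.
- A. Beimel, Y. Ishai and T. Malkin. Reducing the servers' computation in private information retrieval: PIR with preprocessing. *CRYPTO*, 2000.
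- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- A. Broder and M. Mitzenmacher. Completeness and robustness properties of min-wise independent permutations. *Random Struct. Algorithms*, 2001.
- M. Coluzzi, A. Brocco, A. Antonucci and T. Leidi. MementoHash. arXiv:2306.09783, 2023.
- S. Dahlgaard, M. Knudsen and M. Thorup. Fast similarity sketching. *FOCS*, 2017.
- Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith. Fuzzy extractors. *SIAM J. Comput.*, 2008.
- Z. Dvir, A. Golovnev and O. Weinstein. Static data structure lower bounds imply rigidity. *STOC*, 2019.
- B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.
- O. Ertl. SuperMinHash. arXiv:1706.05698, 2017.
- M. Fredman, J. Komlós and E. Szemerédi. Storing a sparse table with O(1) worst case access time. *J. ACM*, 1984.
- P. Jia et al. Bidirectionally densifying LSH sketches with empty bins. *SIGMOD*, 2021.
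- H. Jowhari, M. Sağlam and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*, 2011.
- D. Karger et al. Consistent hashing and random trees. *STOC*, 1997.
- K. G. Larsen. Higher cell probe lower bounds for evaluating polynomials. *FOCS*, 2012.
- P. Li, A. Owen and C.-H. Zhang. One permutation hashing. *NIPS*, 2012.
- T. Mai et al. On densification for minwise hashing. *UAI*, 2019.
- R. Panigrahy, K. Talwar and U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.
- A. Shrivastava. Optimal densification for fast and accurate minwise hashing. *ICML*, 2017.
- A. Shrivastava and P. Li. Densifying one permutation hashing via rotation for fast near neighbor search. *ICML*, 2014.
- A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.*, 2004.
- D. Thaler and C. Ravishankar. Using name-based mappings to increase hit rates. *IEEE/ACM Trans. Netw.*, 1998.
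- L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.

# A Theoretical Analysis

**Theorem 1** ***Exact MinHash Variance***

*XHash is a stateless consistent hash with $\mathbb E\hat J=J$ and $\operatorname{Var}\hat J=J(1-J)/k$.*

**Proof A.1** Coordinate $z$ sorts $\mathscr U$ by decreasing level and then by $\pi_z$. The value $h_z(A)$ is the first element of $A$ in this order, which gives (4). The levels of different elements are i.i.d., so the order is uniformly random. Each coordinate therefore collides with probability $J$.

For $z\ne z'$, the values of a random affine function at $z$ and $z'$ are independent. So are $\pi_z$ and $\pi_{z'}$. Hence the two orders are independent, and the $k$ collision indicators are pairwise independent. ∎

**Theorem 2** ***Compressing the Sketch***

*(a) Let $\ell\le j\le d$ and $Q=\binom d\ell/\binom j\ell$. XHash has a representation with*

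$$w=O(d+\log N),\qquad M=O(d^3Q2^j),\qquad t=O(d^3Q).$$

*For each input set, all $k$ lookups are correct simultaneously with probability at least $1-k^{-2}$.*

*(b) Fix $0<\delta<1$ and $1<\gamma<2^\delta$. For every sufficiently large constant $a$ and all sufficiently large $n$, we can have $M\le n^a$, $t\le n^\delta$ and $k\ge n^{\gamma a}$.*

**Proof A.2** *Cost.* A random $j$-subset contains a given $\ell$-subset with probability $1/Q$. Choose $T=\lceil dQ\rceil$ views independently. The expected number of uncovered $\ell$-subsets is at most $2^de^{-d}<1$, so valid views exist. A lookup reads $t=8d(\ell+1)T$ cells, and $M=t2^j$. Since $M=2^{O(d)}$, some $w=O(d+\log N)$ satisfies $2^w>\max(M,N)$.

*Decoding.* Let $A_i(z)$ be the set of elements of $A$ with level at least $i$. The field has characteristic two, so (5) gives

$$P_{i,p}=\sum_{x\in A}x^p\,\Psi_{x,i}(z)=\sum_{x\in A_i(z)}x^p.$$

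Two different sets of size at most $4d$ have a symmetric difference of between $1$ and $8d$ non-zero field elements. The vectors $(x,x^2,\dots,x^{8d})$ of these elements are linearly independent by the Vandermonde determinant. So the two sets have different vectors of power sums, and this includes the case where one set is empty. Lookup is therefore correct whenever there are at most $4d$ candidates.

*Failure.* Fix $z$ and $i<\ell$. Given $A_i(z)$, each of its elements reaches level $i+1$ independently with probability $1/2$. So the event that $|A_i(z)|>4d$ and $A_{i+1}(z)=\emptyset$ has probability at most $2^{-4d}$. At the last level,

$$\Pr[|A_\ell(z)|>4d]\le\binom n{4d}2^{-4d\ell}\le\frac1{(4d)!}\le2^{-4d}.$$

A union bound over levels and coordinates gives $2^d(\ell+1)2^{-4d}\le2^{-2d}$. This proves (a).

For (b), take $j=\lfloor(a-1)\log n\rfloor$ and $d=\lceil\gamma a\log n\rceil$. Then

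$$Q\le\Big(\frac{d-\ell}{j-\ell}\Big)^\ell=n^{\log\frac{\gamma a-1}{a-2}+o(1)}.$$

For large $a$ we have $(\gamma a-1)/(a-2)<2^\delta$. Hence $t\le n^\delta$ for large $n$, and $M=t2^j\le n^a$. ∎

The remaining theorems concern arbitrary sketches. Let $m=\lfloor n/3\rfloor$ and fix a set $S$ of $m$ elements. For each seed, define the **region** of coordinate $z$ by

$$R_z=\{x\in\mathscr U:\ h_z(S\cup\{x\})\ne h_z(S)\}.$$

**Theorem 3** ***Unbiased Coordinates Test Emptiness***

*Assume (2). Almost surely, for all $z$ and all $X$ with $|S\cup X|\le n$,*

$$h_z(S\cup X)=h_z(S)\iff X\cap R_z=\emptyset.\tag{6}$$

**Proof A.3** Probabilities are over $\omega$ and uniform $z$. Fix $V$ with $2\le|V|\le n$. For $Y\subsetneq V$, let $D_Y$ be the event $h_z(V\setminus Y)\ne h_z(V)$. By (2), $\Pr[D_Y]=|Y|/|V|$. For $x\in V\setminus Y$, (2) also gives

$$\Pr[h_z(V\setminus Y)\ne h_z(V\setminus\{x\})]=\frac{|Y|+1}{|V|}=\Pr[D_Y]+\Pr[D_{\{x\}}].$$

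The event on the left is contained in $D_Y\cup D_{\{x\}}$, so $\Pr[D_Y\cap D_{\{x\}}]=0$.

In particular, the events $D_{\{x\}}$ are almost surely disjoint. Their probabilities sum to one, so exactly one occurs. Call that $x$ the *winner* of $V$. Up to null events, $D_Y$ implies that the winner lies in $Y$. These two events have equal probability, so they coincide.

There are finitely many sets and coordinates. Thus, almost surely, for all $z$ and all non-empty $A\subseteq V$, we have $h_z(A)=h_z(V)$ exactly when $A$ contains the winner of $V$. For $|V|=1$ this is trivial.

Now let $v$ be the winner of $V=S\cup X$. If $v\in S$, then $S$ and all $S\cup\{x\}$ with $x\in X$ receive the symbol of $V$, and both sides of (6) hold. If $v\notin S$, then $h_z(S\cup\{v\})=h_z(V)\ne h_z(S)$, and both sides fail. ∎

Put $K_0=\min(K,N)$ and define

$$r_z=\frac{|R_z|}N,\qquad f_z(x)=(1-r_z)^{m-1}1\{x\in R_z\},\qquad\Gamma(z,z')=\operatorname{Cov}_x\big(f_z(x),f_{z'}(x)\big).$$

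**Theorem 4** ***Small Variance Forces Small Overlaps***

*Assume (2), and assume (3) whenever $m\le|A\cup B|\le n$. For independent uniform coordinates $z,z'$,*

$$\mathbb E_\omega\mathbb E_{z,z'}\,\Gamma(z,z')^2\le\frac{25}{m^2K_0}.\tag{7}$$

**Proof A.4** Let $X=(x_1,\dots,x_m)$ and $Y=(y_1,\dots,y_m)$ consist of independent uniform elements. Inside a union we treat them as sets. Put $F=\hat J(S\cup X,S\cup Y)$ and $J_0=J(S\cup X,S\cup Y)$.

*Upper bound on the variance.* Resample one of the $2m$ draws. Then $J_0$ changes only if the old or new value lies in $S$ or among the other draws. This has probability at most $6m/N$. The intersection and union sizes each change by at most one, so $J_0$ changes by at most $2/m$.

The inequality of Efron & Stein (1981) bounds a variance by half the sum of these expected squared changes. It gives $\operatorname{Var}J_0\le24/N$. By the law of total variance,

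$$\mathbb E_\omega\operatorname{Var}_{X,Y}F\le\operatorname{Var}F\le\frac1{4K}+\frac{24}N\le\frac{25}{K_0}.\tag{8}$$

*Lower bound on the variance.* Fix $\omega$. For a symbol $\sigma$, let

$$\phi_{z,\sigma}(x)=\Pr_X[h_z(S\cup X)=\sigma\mid x_1=x]-\Pr_X[h_z(S\cup X)=\sigma].$$

We have $F=\mathbb E_z\sum_\sigma1\{h_z(S\cup X)=\sigma\}\,1\{h_z(S\cup Y)=\sigma\}$. Independence and symmetry give, for all $i,i'$,

$$\mathbb E[F\mid x_i,y_{i'}]-\mathbb E[F\mid x_i]-\mathbb E[F\mid y_{i'}]+\mathbb EF=G(x_i,y_{i'}),$$

where $G(x,y)=\mathbb E_z\sum_\sigma\phi_{z,\sigma}(x)\phi_{z,\sigma}(y)$. These are $m^2$ distinct non-constant components of the orthogonal Hoeffding decomposition of $F$. Therefore

$$\operatorname{Var}_{X,Y}F\ge m^2\,\mathbb E_{x,y}G(x,y)^2=m^2\,\mathbb E_{z,z'}\sum_{\sigma,\sigma'}\big(\mathbb E_x\phi_{z,\sigma}(x)\phi_{z',\sigma'}(x)\big)^2.$$

Every term is non-negative, so we may keep only $\sigma=h_z(S)$ and $\sigma'=h_{z'}(S)$. By (6), $\phi_{z,h_z(S)}=\mathbb E_xf_z-f_z$. The retained term is thus $\Gamma(z,z')^2$. Combining this with (8) proves (7). ∎

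**Theorem 5** ***Lookup Lower Bound***

*There are absolute constants $c,\eta_0>0$ with the following property. If a $K$-accurate sketch has an $(M,w,t)$-representation with error at most $\eta_0$, then*

$$t\log\Big(2+\frac{Mw}n\Big)\ge c\,\min\Big\{\log\frac{\min(K,N)}{nw},\ \frac nw\Big\}.\tag{9}$$

*Condition (3) is needed only when $\lfloor n/3\rfloor\le|A\cup B|\le n$.*

**Proof A.5** The left side of (9) is at least one, so we may assume $K_0\ge2n$. Set

$$\rho=10^{-7},\qquad\lambda=\frac4\rho,\qquad s=\frac{\rho m}{64w},\qquad\alpha=\min\Big\{\frac12,\frac s{12M}\Big\},\qquad\beta=\alpha^t.$$

Draw $X=(x_1,\dots,x_m)$ as before and store $S\cup X$. Let $e_z$ indicate that lookup $z$ returns $h_z(S)$, and let $b_z=1\{X\cap R_z=\emptyset\}$. By (6), $\Pr[e_z\ne b_z]\le\eta_0$.

*Step 1: Many lookups report a sizeable empty region.* Define

$$W_z=m\,\mathbb E_xf_z(x)=mr_z(1-r_z)^{m-1}\in[0,1],\qquad V_z=\sum_{i=1}^mf_z(x_i).$$

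Let $X_i$ denote $i\le2m$ independent uniform draws. By (2) and (6),

$$\mathbb E(1-r_z)^i=\mathbb E\,\frac m{|S\cup X_i|}.$$

Draw number $2m$ is new with probability at least $1-3m/N\ge1/2$. In that case it lowers the ratio on the right by at least $1/(9m)$. Hence, over $\omega$, $X$ and $z$,

$$\mathbb E[b_zW_z]=m\,\mathbb E\big[(1-r_z)^{2m-1}-(1-r_z)^{2m}\big]\ge\frac1{18}.$$

Also $b_zV_z=0$, and $\mathbb E_XV_z^2\le W_z+W_z^2\le2$ because $0\le f_z\le1$. By Cauchy–Schwarz,

$$\mathbb E[e_z(W_z-\lambda V_z)]\ge\frac1{18}-\eta_0-\lambda\sqrt{2\eta_0}\ge\frac1{20},\tag{10}$$

where we choose $\eta_0$ small enough for the last inequality.

*Step 2: Good instances.* Let $u(x)=\mathbb E_z1\{x\in R_z\}=1-\hat J(S,S\cup\{x\})$. Conditions (2) and (3) give

$$\mathbb E_\omega u(x)^2\le\frac1{m^2}+\frac1{mK}\le\frac2{m^2}.$$

Call $(\omega,X)$ *good* if

$$\mathbb E_z\,e_z(W_z-\lambda V_z)\ge\frac1{40},\qquad\mathbb E_xu^2\le\frac{320}{m^2},\qquad\mathbb E_{z,z'}\Gamma^2\le\frac{4000}{m^2K_0}.\tag{11}$$

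The first quantity is at most one. By (10), the first condition therefore holds with probability at least $1/40$. By Markov's inequality and Theorem 4, each other condition fails with probability at most $1/160$. So $(\omega,X)$ is good with probability at least $1/80$.

*Step 3: Sampling cells.* Fix a good $(\omega,X)$. Call a cell *popular* if more than a fraction $2t/s$ of the lookups read it. There are at most $s/2$ popular cells.

Form a list containing every popular cell, and every other cell independently with probability $\alpha$. An entry records the address, the content and whether the cell is popular. Since $\alpha M\le s/12$, the Chernoff bound gives

$$\Pr[\text{the list has more than }s\text{ entries}]\le2^{-s/2}.\tag{12}$$

Run lookup $z$ on the list. If it needs an unlisted cell, set $\xi_z=0$. Otherwise set $\xi_z=e_z\alpha^{-q}$, where $q$ is the number of distinct unpopular cells it reads. Over the sampling, $\mathbb E\xi_z=e_z$ and $0\le\xi_z\le1/\beta$. Define

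$$g(x)=\mathbb E_z\xi_zf_z(x),\qquad\bar g(x)=\mathbb E_ze_zf_z(x),\qquad\mu=m\,\mathbb E_xg(x).$$

The function $g$ is determined by $\omega$ and the list alone.

*Step 4: The function $g$ is small on $X$ and spread out over $\mathscr U$.* Consider

$$\mu-\lambda\sum_ig(x_i)=\mathbb E_z\,\xi_z(W_z-\lambda V_z).$$

This quantity is at most $1/\beta$, and by (11) its mean is at least $1/40$. So it is at least $1/80$ with probability at least $\beta/80$. In that event,

$$\mu\ge\frac1{80}\qquad\text{and}\qquad\sum_ig(x_i)\le\frac\mu\lambda.\tag{13}$$

The weights $\xi_z$ and $\xi_{z'}$ are independent unless the two lookups share an unpopular cell. At most a fraction $2t^2/s$ of the pairs do so. For every pair, $|\operatorname{Cov}(\xi_z,\xi_{z'})|\le1/\beta$. By Cauchy–Schwarz and (11),

$$\mathbb E\operatorname{Var}_x(g-\bar g)=\mathbb E_{z,z'}\operatorname{Cov}(\xi_z,\xi_{z'})\,\Gamma(z,z')\le\frac1\beta\sqrt{\frac{2t^2}s\cdot\frac{4000}{m^2K_0}}.$$

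By Markov's inequality, $\operatorname{Var}_x(g-\bar g)\le1/m^2$ except with probability at most

$$\theta=O\Big(\frac t\beta\sqrt{\frac{mw}{K_0}}\Big).\tag{14}$$

Since $0\le\bar g\le u$, the standard deviation of $\bar g$ over $x$ is at most $18/m$. Outside the event in (14), that of $g$ is then at most $19/m$.

Suppose that this bound and (13) both hold, and let $Z=\{x:g(x)>\mu/(2m)\}$. The one-sided Chebyshev inequality gives

$$\frac{|Z|}N\ge\frac{(\mu/2)^2}{19^2+(\mu/2)^2}\ge\frac1{1+3040^2}\ge\rho.$$

By (13), at most $2m/\lambda=\rho m/2$ of the draws $x_i$ lie in $Z$.

Call a list *revealing* if it has at most $s$ entries, its set $Z$ has density at least $\rho$, and at most $\rho m/2$ draws lie in $Z$. We have shown that

$$\Pr_{\omega,X}[\text{a revealing list exists}]\ge\frac1{80}\Big(\frac\beta{80}-\theta-2^{-s/2}\Big).\tag{15}$$

*Step 5: Revealing lists are rare.* Fix $\omega$. There are at most $(2M2^w+1)^s\le2^{4ws}=2^{\rho m/16}$ possible lists with at most $s$ entries. Each determines its set $Z$ without reference to $X$. By the Chernoff bound, a fixed set of density at least $\rho$ receives at most $\rho m/2$ draws with probability at most $e^{-\rho m/8}$. So the left side of (15) is at most $2^{-\rho m/16}\le2^{-s}$.

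It follows that $\beta=O(\theta+2^{-s/2})$. Using (14) and $t\le2^t\le1/\beta$, we obtain

$$\beta=O(2^{-s/2})\qquad\text{or}\qquad\beta^3=O\big(\sqrt{mw/K_0}\big).$$

Finally, $s=\Theta(n/w)$ and $\log(1/\beta)=t\log(1/\alpha)=O(t\log(2+Mw/n))$. Taking logarithms proves (9) up to an additive constant. The left side of (9) is at least one, so decreasing $c$ absorbs that constant. ∎

**Theorem 6** ***The Cost of Balanced Consistent Hashing***

*Let $n\ge6$. Every $(M,w,t)$-representation, with error at most $\eta_0$, of an $\varepsilon$-balanced stateless consistent hash satisfies*

$$t\log\Big(2+\frac{Mw}n\Big)\ge c\,\min\Big\{\log\frac1{8\varepsilon w},\ \log\frac N{nw},\ \frac nw\Big\}.$$

**Proof A.6** Add a uniformly random permutation $\pi$ of $\mathscr U$ to the seed, and sketch $\pi(A)$ in place of $A$. The costs and the error bound are unchanged.

Let $V=\pi(A\cup B)$ and $v=|V|$. The case $v=1$ is trivial, so assume $v\ge2$. By (4), coordinate $z$ collides exactly when $h_z(V)\in\pi(A\cap B)$. Hence

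$$\hat J=\sum_{x\in\pi(A\cap B)}L_x(V).$$

Given $V$ and the original seed, $\pi(A\cap B)$ is a uniform subset of $V$ of size $Jv$. By the formulas for sampling without replacement, $\hat J$ has conditional mean $J$ and conditional variance

$$J(1-J)\,\frac v{v-1}\Big(\sum_xL_x(V)^2-\frac1v\Big).$$

Since $\sum_xL_x^2\le\max_xL_x$, balance gives $\operatorname{Var}\hat J\le J(1-J)\,\varepsilon/(v-1)$. For $n\ge6$ and $v\ge\lfloor n/3\rfloor$ we have $v-1\ge n/8$. Theorem 5 therefore applies with $K=n/(8\varepsilon)$. ∎
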